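# Optimal and Fair Learning in Allocation Problems with Unknown Discovery Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An allocator who divides police officers, inspectors or loans among several groups sees only what its own deployment discovers. Sharp guarantees for this problem have assumed a known form for the *discovery model*, the rule that turns resources into discoveries.

We show that diminishing returns is enough. Each of $G$ groups may have its own unknown concave discovery curve, which may change adversarially in response to past deployments. The allocator distributes $V$ indivisible units per round and observes one noisy count per group. We give an efficient algorithm with regret $O(\sqrt{TV(V+G)}\log(GV))$ over $T$ rounds, which is optimal up to the logarithm. For a divisible unit budget the regret is $O(\sqrt T\log(GT))$, within a logarithmic factor of the best possible when every curve is revealed in full.

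We then add equality of opportunity. Given the groups' base rates, we keep the same regret against the best $\alpha$-fair allocation. With probability one, the average discovery rates of every two groups differ by at most $\alpha+\tilde O(\sqrt{(1+G/V)/T})$. In stationary environments, noisy surveys can replace known base rates. Some information of this kind is necessary.

## 1 Introduction

Many allocation decisions generate the data on which later decisions are based. A police department records crimes where it sends officers, and a regulator finds violations where it sends inspectors. The resulting feedback loops can entrench allocations that are both wasteful and unfair [10, 14].

Elzayn et al. [9] proposed a framework for such problems. Each group contains *candidates* whom the allocator wants to reach, and a discovery model determines how many are reached by a given number of units. An allocation is fair if candidates in different groups have about the same chance of being discovered. Their learning algorithm converges to an optimal fair allocation in the *precision model*, where $v$ units discover $\min(v,c)$ of $c$ candidates, provided the counts come from a fixed one-parameter family.

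Their paper closes with three questions. What if targeting is neither perfect nor random? What if the discovery model differs between groups? What if the population reacts to the allocator? We study all three at once, and the allocator is not told the discovery model.

### 1.1 Our Results

We assume that the expected number of discoveries in a group is a concave function of the units sent there, and that each unit discovers at most one candidate.

Our main result determines the minimax regret up to one logarithmic factor: it is $\tilde\Theta(\sqrt{TV(V+G)})$ (Theorems 1 and 2). The lower bound already holds in the stationary precision model. Unknown, heterogeneous and adaptively changing discovery models therefore cost at most a logarithm.

For a divisible budget, this is the classical problem of resource allocation with diminishing returns, with only the realized returns observed. We obtain regret $O(\sqrt T\log(GT))$ (Corollary 1). The best previous $\sqrt T$ bound that we know in this generality is $\tilde O(G^{3/2}\sqrt T)$, from bandit convex optimization [4]. With full information the minimax rate is $\Theta(\sqrt{T\log G})$.

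The main difficulty is to explore all groups at once. Suppose that any one of the $G$ groups might deserve the whole budget. Testing these possibilities one at a time costs a factor $\sqrt G$. Concavity lets us replace rare large experiments by frequent small ones. But each unit added to one group must be taken from another, and the cost of these compensating moves must also be accounted for. Lemmas 2 and 3 construct a budget-preserving perturbation for which this accounting is possible.

We next show that fairness does not increase the order of the regret. The cumulative violation is $\tilde O(\sqrt{T(1+G/V)})$ for all pairs of groups simultaneously (Theorem 3), and we need no strict feasibility assumption. The algorithm uses base rates, which in stationary environments can be estimated from surveys (Corollary 2). Theorem 4 gives two limits on how far this information can be weakened.

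### 1.2 Further Related Work

The precision model is the dark pool problem of Ganchev et al. [12]. Agarwal, Bartlett and Dama [1] study its adversarial version, and also allow the budget to vary. They obtain regret $O(V\sqrt{T\log G})$ for fractional allocations and $\tilde O((VGT)^{2/3})$ for integral ones. Their method uses the fact that $\min(v,c)$ reveals a supergradient, which fails for general curves.

Fontaine, Mannor and Perchet [11] treat stationary concave returns with noisy gradient feedback. Zuo and Joe-Wong [21] observe only returns, and obtain $\tilde O((GT)^{2/3})$ for stationary Lipschitz curves that need not be concave. Bachoc et al. [3] and Montanari et al. [16] obtain $\sqrt T$ or faster rates for curves that are known up to scale or are parametric. In their models a small allocation can yield a reward of unit size, and polynomial dependence on $G$ is unavoidable.

Bandit convex optimization uses only the total return. There, regret $O(\sqrt T\log T)$ was proved in one dimension by Bubeck et al. [5], and $\tilde O(d^{3/2}\sqrt T)$ in dimension $d$ by Bakhtiari et al. [4].

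We borrow several techniques. Exploring between the mean of a distribution and a sample from it comes from [5, 7]. Entropic regularization over a flow polytope appears in [13], and weighted entropies in [6]. Our biased estimates follow [2, 18], and we analyze them with an auxiliary sequence as in [17]. The fair algorithm uses virtual queues [20] and, like Sinha and Vaze [19], exponentially growing multipliers.

## 2 Setting

There are $G\ge2$ groups and $V\ge1$ units. An *allocation* is a vector $v\in\mathbb Z_{\ge0}^G$ with $\sum_iv_i\le V$. A *discovery curve* is a concave function $g$ on $\{0,\dots,V\}$ with $0\le g(v)\le v$. We extend it to $[0,V]$ by linear interpolation.

Each round $t=1,\dots,T$ proceeds as follows.

1. The environment chooses hidden curves $g_1^t,\dots,g_G^t$. They may be random and may depend on the entire past.
2. The allocator chooses an allocation $v^t$, using fresh randomness.
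3. It observes $o_i^t\in[0,v_i^t]$ for each group. Conditional on everything so far, $o_i^t$ has mean $g_i^t(v_i^t)$.

The observations may be correlated across groups. The regret against a fixed allocation $z$ is
$$\mathrm{Reg}(z)=\mathbb E\sum_{t,i}\big(g_i^t(z_i)-o_i^t\big).$$
We write $\mathrm{Reg}$ for the larger quantity in which $z$ is maximized inside the expectation.

Throughout, $x^+=\max(x,0)$, $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$, and
$$L=\log(2GV),\qquad \rho=\sqrt{T(1+G/V)}.$$

**Remark 1.** The precision model has $g(v)=\min(v,c)$. The random model of [9], in a group of size $m$, has $g(v)=c\min(v,m)/m$. Inspecting individuals in decreasing order of a calibrated risk score gives a concave curve too. Curves need not be increasing, so they can also express deterrence.

### 2.1 Allocative Fairness

Fairness compares discoveries with a *base rate* $n_i^t>0$, which the environment chooses together with the curves. In the results on fairness we assume that $o_i^t$ and $g_i^t(\cdot)$ are at most $\kappa n_i^t$, for a known $\kappa\ge1$.

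**Definition 1.** A fixed, possibly randomized, allocation $z$ is *$\alpha$-fair* if for all $t,i,j$,
$$\mathbb E\left[\frac{g_i^t(z_i)}{n_i^t}-\frac{g_j^t(z_j)}{n_j^t}\,\middle|\,\text{rounds before }t\right]\le\alpha .$$
The *unfairness* of a run of an algorithm is
$$U=\max_{i,j}\left(\sum_{t=1}^T\Big(\frac{o_i^t}{n_i^t}-\frac{o_j^t}{n_j^t}\Big)-\alpha T\right)^+ .$$

Suppose the rounds are i.i.d. and group $i$ has $c_i^t\ge1$ candidates. Taking $n_i^t=c_i^t$ and $\kappa=1$ recovers the definition of Elzayn et al. [9]. Taking $n_i^t=\mathbb Ec_i^t$ recovers that of Donahue and Kleinberg [8], which pools candidates across rounds.

## 3 Learning an Optimal Allocation

For use in Section 4, we prove a slightly more general statement. Before round $t$ the allocator receives *allowances* $b_i^t\ge0$. They are bounded, determined by earlier rounds, and nondecreasing in $t$. Curves remain concave and nonnegative with $g_i^t(0)=0$, but we require only
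$$g_i^t(v)\le v+b_i^t,\qquad 0\le o_i^t\le v_i^t+b_i^t .$$
Let $B^t=\sum_ib_i^t$.

**Theorem 1.** *There is an absolute constant $C$ such that Algorithm 1 below has*
$$\mathrm{Reg}\le CL\rho\;\mathbb E[V+B^T].$$
*In the setting of Section 2 this is $O(\sqrt{TV(V+G)}\log(GV))$. Each round requires one convex program of size $O(GV^2)$ and polynomially many further arithmetic operations.*

**Corollary 1.** *Suppose a unit budget is divisible, the curves are concave on $[0,1]$ with $0\le g(x)\le x$, and a share $x$ yields an unbiased observation in $[0,x]$. Then regret $O(\sqrt T\log(GT))$ is achievable in polynomial time.*

*Proof.* Split the budget into $V=GT$ units and rescale. The curves have slope at most 1, so rounding the comparator down loses at most $G/V=1/T$ per round. ∎

Section 3.1 constructs the perturbation used for exploration. Section 3.2 turns it into an optimistic surrogate for each curve. Sections 3.3 and 3.4 give the algorithm and its analysis, and Section 3.5 gives the lower bound.

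We add a group $0$, with zero curve and zero allowance, to hold unused units. In this section, allocations therefore sum to exactly $V$.

### 3.1 Exploring Within the Budget

We use systematic sampling [15].

**Lemma 1.** *For $x\in[0,1]^n$ there is a random $X\in\{0,1\}^n$ with mean $x$, taking at most $n+1$ values, such that each $\sum_{i\le k}X_i$ is the floor or ceiling of $\sum_{i\le k}x_i$. If $a_1\ge\dots\ge a_n\ge0$, then $\sum_ia_iX_i\le\sum_ia_ix_i+a_1$.*

*Proof.* Lay half-open intervals of lengths $x_1,\dots,x_n$ end to end. Let $X_i$ indicate that the $i$th interval meets a uniformly shifted copy of $\mathbb Z$. The last claim follows by summation by parts. ∎

Let $P$ be a distribution over allocations. Write $y\sim P$, $\mu=\mathbb Ey$ and $d=y-\mu$. The algorithm will play $\mu+\xi$, where the *probe* $\xi$ is given by the next lemma.

**Lemma 2.** *For any $P$ and allowances $b_i$ with sum $B$, there are caps $a_i\ge1+\mu_i+b_i$ with $\sum_ia_i\le25V+B+G+1$, and a random vector $\xi$, with the following properties.*

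1. *Always $\sum_i\xi_i=0$ and $-\mu_i\le\xi_i\le a_i/4$. Also $\mathbb E\xi=0$ and $\Pr[\xi=0]\ge1/3$.*
2. *$\mathbb E\varphi(4\xi_i)\le\mathbb E\varphi(d_i)$ for every convex $\varphi\ge0$ with $\varphi(0)=0$.*
3. *With $\bar d_i=\min(d_i,a_i)$, for every $x\ne0$,*
$$\Pr[\xi_i=x/32]\ge\tfrac1{36}\,\mathbb E[d_i/x;\ \bar d_i=x].$$

*The law of $\xi$ can be computed in time polynomial in $G$ and the support size of $P$.*

By property 3, a deviation $d_i$ above the cap is replaced by a probe of order $a_i$ that is about $d_i/a_i$ times as likely.

*Proof.* Let $S=\sum_id_i^+=\sum_i(-d_i)^+\le V$. For each $\beta\in2^{\mathbb Z}$, let $\mathcal E_\beta=\{\beta/2<S\le\beta\}$. We discard null events throughout, so $\beta<2V$.

**Experiments.** An *experiment* $(\mathcal E,s,I)$ consists of an event, a sign and a set of groups. It will move the groups in $I$ in direction $s$, and use the other groups to restore the budget.

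For each $\beta$ and $s\in\{\pm1\}$, give group $i$ the weight $\mathbb E[(-sd_i)^+\mid\mathcal E_\beta]$. Choose $j$ so that $\{i\le j\}$ and $\{i\ge j\}$ each carry at least half the weight. Create the three experiments
$$(\mathcal E_\beta,s,\{i<j\}),\qquad(\mathcal E_\beta,s,\{i>j\}),\qquad(\mathcal E_\beta\cap\{sd_j>0\},s,\{j\}).$$
Every $y$ belongs to the events of at most six experiments. Whenever $sd_i>0$, exactly one experiment with sign $s$ has $y\in\mathcal E$ and $i\in I$.

For an experiment, put $\nu_i=\mathbb E[(-sd_i)^+\mid\mathcal E]$ for $i\notin I$, and $\nu_i=0$ for $i\in I$. Then $\|\nu\|_1\ge\beta/4$. For the first two experiments this follows from the choice of $j$. For the third it holds because $(-sd_j)^+=0$ on $\mathcal E$.

Define
$$a_i=1+\mu_i+b_i+\sum_{(\mathcal E,s,I)}\mathbb E[d_i^+\mid\mathcal E].$$
Summed over $i$, the last term is at most $6\sum_\beta\beta\le24V$. This gives the bound on the caps.

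**Sampling.** Choose each experiment with probability $\Pr[\mathcal E]/6$. With the remaining probability, set $\zeta=0$. Given an experiment, let $D_i=(sd_i)^+\mathbf 1\{i\in I\}$ and toss a fair coin.

- On heads, draw $y$ from $P(\cdot\mid\mathcal E)$ and set $e_i=D_i\mathbf 1\{D_i<a_i\}$.
- On tails, let $x_i=\mathbb E[D_i\mathbf 1\{D_i\ge a_i\}\mid\mathcal E]/a_i$. Apply Lemma 1 to the groups with $x_i>0$, in decreasing order of $a_i$, and set $e_i=a_iX_i$. For the other groups set $e_i=0$.

If $s=1$, then $x_i\le1$ by the definition of $a_i$. If $s=-1$, then $x_i=0$ because $D_i\le\mu_i<a_i$.

On heads, $\|e\|_1\le\beta$. On tails, $\sum_ia_ix_i\le\beta$ and $x_i>0$ implies $a_i\le\beta$, so $\|e\|_1\le2\beta$. Set
$$\zeta=s\left(e-\|e\|_1\,\nu/\|\nu\|_1\right).$$
The coordinates of $\zeta$ sum to zero, and $|\zeta_i|\le8\nu_i$ for $i\notin I$. Finally, let $\xi$ equal $\zeta/32$, $-\mathbb E\zeta/32$ or $0$, each with probability $1/3$.

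**Property 2.** Condition on the experiment. For $i\in I$,
$$\mathbb E\varphi(\zeta_i/8)\le\mathbb E\varphi(se_i)\le\mathbb E[\varphi(d_i)\mid\mathcal E].$$
The second inequality is immediate on heads. On tails it holds because $\varphi(sa_i)/a_i\le\varphi(sD_i)/D_i$ when $D_i\ge a_i$. For $i\notin I$, Jensen's inequality gives
$$\varphi(\zeta_i/8)\le\varphi(-s\nu_i)\le\mathbb E[\varphi(d_i)\mid\mathcal E].$$
Each $y$ lies in at most six events, so averaging over experiments gives $\mathbb E\varphi(\zeta_i/8)\le\mathbb E\varphi(d_i)$.

Let $\delta_i=\mathbb Ed_i^+=\mathbb E(-d_i)^+\le\mu_i$. Taking $\varphi(x)=(\pm x)^+$ shows that $|\mathbb E\zeta_i|\le8\delta_i$. By Jensen's inequality again,
$$\varphi(-\mathbb E\zeta_i/8)\le\max\{\varphi(\delta_i),\varphi(-\delta_i)\}\le\mathbb E\varphi(d_i).$$
Thus all three branches of $\xi$ satisfy property 2.

**Property 1.** Property 2 with $\varphi(x)=(-x-\mu_i)^+$ gives $4\xi_i\ge-\mu_i$. We have $e_i\le a_i$, and $\nu_i\le a_i$ when $s=-1$, so $\zeta_i\le8a_i$. Together with $|\mathbb E\zeta_i|\le8\mu_i$, this gives $\xi_i\le a_i/4$. The other claims hold by construction.

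**Property 3.** Sum over the experiments that have the sign of $x$ and have $i\in I$. For $x<a_i$, the heads outcomes give $\Pr[\zeta_i=x]\ge\Pr[d_i=x]/12$. For $x=a_i$, the tails outcomes give $\Pr[\zeta_i=a_i]\ge\mathbb E[d_i/a_i;\,d_i\ge a_i]/12$. For $x>a_i$ there is nothing to prove.

There are polynomially many experiments, each with polynomially many outcomes, so the law of $\xi$ can be listed explicitly. ∎

### 3.2 Optimistic Surrogate Curves

Fix a group and drop its subscript. Assume that $y$ has full support on $\{0,\dots,V\}$, as it will in the algorithm. In particular $0<\mu<V$.

The *scale* of a value $y\ne\mu$ is the unique $r=r(y)\in\pm\mu2^{\mathbb Z}$ with $1<\bar d/r\le2$. For each scale that occurs, put
$$M_r=\mathbb E[|d|;\ r(y)=r],\qquad\pi_r=\frac{M_r}{72|r|}.$$
Property 3 gives $\Pr[1/32<\xi/r\le1]\ge\pi_r$.

Let $W_r$ be the part of the event $\{0<\xi/r\le1\}$ that has probability exactly $\pi_r$ and contains its outcomes with largest $|\xi|$. Ties are broken by an independent uniform variable. On $W_r$ we have $|r|/32<|\xi|\le|r|$. Different events $W_r$ may overlap.

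Define
$$\sigma(x)=\frac{g(\mu+x)-g(\mu)}x,\qquad\sigma_r=\mathbb E[\sigma(\xi)\mid W_r],\qquad\tilde g(y)=g(\mu)+(y-\mu)\sigma_{r(y)} .$$
We also set $r(\mu)=0$, $\sigma_0=0$, $W_0=\{\xi=0\}$ and $\pi_0=\Pr[W_0]\ge1/3$.

**Lemma 3.** *For every concave $g$, we have $\tilde g\ge g$ on $\{0,\dots,V\}$ and $\mathbb E\tilde g(y)\le\mathbb Eg(\mu+\xi)$.*

*Proof.* The function $\sigma$ is nonincreasing, and on $W_{r(y)}$ the probe lies between $0$ and $y-\mu$. This gives the first claim.

For the second, let $g'$ be a supergradient at $\mu$. Put $\psi(x)=|\sigma(x)-g'|$ and $\psi(0)=0$. Since $\mathbb E\xi=\mathbb Ed=0$,
$$\mathbb Eg(\mu+\xi)=g(\mu)-\mathbb E\big[|\xi|\psi(\xi)\big],\qquad\mathbb E\tilde g(y)=g(\mu)-\sum_{r\ne0}M_r\,\mathbb E[\psi(\xi)\mid W_r].$$
On each side of zero, $\psi$ is nondecreasing in $|x|$. On the finite support of $\xi$ it is therefore a nonnegative combination of functions $\mathbf 1\{x\ge h\}$ and $\mathbf 1\{x\le-h\}$ with $h>0$. It suffices to prove
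$$\sum_{r>0}M_r\Pr[\xi\ge h\mid W_r]\ \ge\ Z:=\mathbb E[\xi;\ \xi\ge h]\tag{1}$$
and its mirror image.

Assume $Z>0$. Let $r_0$ be the least element of $\mu2^{\mathbb Z}$ with $\mathbb E[\xi;\,h\le\xi\le r_0]\ge Z/2$. Because $W_r$ contains the largest outcomes, every scale $r\ge r_0$ satisfies
$$M_r\Pr[\xi\ge h\mid W_r]=\min\{M_r,\ 72r\Pr[h\le\xi\le r]\}\ge\min\{M_r,Z\}.\tag{2}$$

By minimality, $\mathbb E[\xi;\,\xi>r_0/2]>Z/2$. Since $\xi\le a/4$, this implies $r_0<a$. Hence every $y$ with $d>r_0$ has scale at least $r_0$. Property 2 now gives
$$Z<2\,\mathbb E[\xi;\ \xi>r_0/2]\le\mathbb E(4\xi-r_0)^+\le\mathbb E(d-r_0)^+\le\sum_{r\ge r_0}M_r .$$
Summing (2) over $r\ge r_0$ proves (1). The mirror image is proved in the same way. There the step $r_0<a$ is not needed, because negative deviations are not capped. ∎

### 3.3 The Learning Algorithm

By Lemma 3, it is enough for $P$ to have low regret on the surrogates. We express each surrogate through features that can be estimated with noise proportional to their size.

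The *features* of a group are the singletons $\{j\}$ for $1\le j\le V$, and the prefixes $[0,k)$ for $k\in\{1,2,4,\dots\}$ with $k\le V$. Their *sizes* are $j$ and $k$ respectively. Feature $F$ has weight
$$w_F=400(\mathrm{size}(F)+b).$$

If $\mu\ge2$, let $k$ be the power of two in $(\mu/4,\mu/2]$. Every $y<k$ then has scale $-\mu/2$. If $\mu<2$, let $k=1$. In both cases $\mu<4k$. The following features are *active*, with coefficients $\theta_F=\iota_Fg(\mu)+\ell_F\sigma_{r_F}$.

| Feature $F$ | $\iota_F$ | $\ell_F$ | $r_F$ |
|---|---|---|---|
| $\{j\}$ with $j\ge k$ | $1$ | $j-\mu$ | $r(j)$ |
| $\{j\}$ with $1\le j<k$ | $0$ | $j$ | $-\mu/2$ |
| $[0,k)$, if $\mu\ge2$ | $1$ | $-\mu$ | $-\mu/2$ |

All other coefficients are zero. The sum $\sum_{F\ni y}\theta_F$ equals $\tilde g(y)$, except when $y=0$ and $\mu<2$, where it equals $0=g(0)$. Therefore
$$g(y)\le\sum_{F\ni y}\theta_F\le\tilde g(y).\tag{3}$$

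To play $\mu+\xi$, we round its fractional parts using Lemma 1. This preserves the budget. Since curves are linear between integers, the observation $o$ has mean $g(\mu+\xi)$ given the probe.

For an active feature with $r=r_F\ne0$, define on $W_r$ and $W_0$ respectively
$$A_F=\ell_F\,o/\xi,\qquad A'_F=\big(\iota_F-\ell_F\,\mathbb E[1/\xi\mid W_r]\big)\,o .$$
If $r_F=0$, let $A_F=0$ and $A_F'=o$. In either case
$$\theta_F=\mathbb E[A_F\mid W_r]+\mathbb E[A'_F\mid W_0].$$
Set $\gamma=1/\rho$ and $\eta=\gamma/40$, and define
$$\hat\theta_F=\frac{A_F\mathbf 1_{W_r}+2\gamma w_F}{\pi_r+\gamma}+\frac{A'_F\mathbf 1_{W_0}+2\gamma w_F}{\pi_0+\gamma},\qquad K_F=\frac1{\pi_r+\gamma}+\frac1{\pi_0+\gamma}.\tag{4}$$
For inactive features let $\hat\theta_F=K_F=0$.

We now restore subscripts. Write $p_i(F)=\Pr_{y\sim P}[y_i\in F]$ and $\langle u,P\rangle=\sum_{i,F}u_{iF}\,p_i(F)$. The regularizer is
$$R^t(P)=\frac1\eta\Big(C_1L(V+B^t)+\sum_{i,F}w^t_{iF}\,p_i(F)\log p_i(F)\Big),$$
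where $C_1$ is a large absolute constant.

> **Algorithm 1: Learning an optimal allocation**
>
> For $t=1,\dots,T$:
> 1. Choose $P^t$ to maximize $\sum_{s<t}\langle\hat\theta^s,P\rangle-R^t(P)$.
> 2. Draw the probe $\xi$ of Lemma 2 for $P^t$ and $b^t$.
> 3. Round $\mu+\xi$, deploy the result, and observe $o^t$.
> 4. Compute $\hat\theta^t$ by (4).

Allocations are paths in a layered graph whose nodes record a group and the number of units used so far. Step 1 depends only on the marginals of $P$, so it is a convex program over unit flows on $O(GV^2)$ edges. Decomposing the flow gives a distribution $P^t$ with support size $O(GV^2)$.

The function $p\log p$ has derivative $-\infty$ at zero. Hence every feature, including $[0,1)=\{0\}$, receives positive probability. This is the full support assumed in Section 3.2.

### 3.4 Proof of Theorem 1

**Accuracy of the estimates.** In the next two lemmas we fix a round and a group. Expectations are conditional on the past and on the current curves.

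**Lemma 4.** *For every feature, dropping the subscript $F$, we have $|\theta|\le2w$, $|\hat\theta|\le6w/\gamma$, and*
$$\gamma wK\le\mathbb E\hat\theta-\theta\le3\gamma wK,\qquad\mathbb E\hat\theta^2\le16w^2K,\qquad\mathbb E(\hat\theta-\theta)^2\le40w^2K .$$

*Proof.* Only active features need an argument. Let $w'=w/400$. We claim that
$$\iota(\mu+1+b)\le5w',\qquad|\ell|(\mu+r^++1+b)\le10|r|w'.\tag{5}$$
The first inequality follows from $\mu<4k$. For the second there are four cases.

- For $\{j\}$ with $j\ge k$ and $j-\mu\le a$, use $|\ell|\le2|r|$ and $\mu+r^+\le4j$.
- For $\{j\}$ with $j-\mu>a$, use $\ell\le j$ and $\mu+r+1+b\le2a\le4r$.
- For $\{j\}$ with $j<k$, use $j(\mu+1+b)\le\mu(j+1+b)\le4|r|w'$.
- For the prefix, use $|\ell|=2|r|$ and the first inequality.

On $W_r$ we have $o\le\mu+r^++1+b$ and $|\xi|\ge|r|/32$. On $W_0$ we have $o\le\mu+1+b$. So (5) gives $|A|\le320w'$ and $|A'|\le325w'$. Both are at most $w$, and thus $|\theta|\le2w$.

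Let $Y$ be the first summand of $\hat\theta$, and let $\bar A=\mathbb E[A\mid W_r]$. Since $\gamma\le1$,
$$\mathbb EY-\bar A=\frac{\gamma(2w-\bar A)}{\pi_r+\gamma},\qquad|Y|\le\frac{3w}\gamma,\qquad\mathbb EY^2\le\frac{2\pi_rw^2+8\gamma^2w^2}{(\pi_r+\gamma)^2}\le\frac{8w^2}{\pi_r+\gamma}.$$
The second summand satisfies the same relations with $A'$ and $\pi_0$. Combining the two proves the lemma, where the last bound also uses $K\ge1$. ∎

The next lemma shows that a group contributes variance in proportion to its share of the budget. This is what removes the polynomial dependence on $G$.

**Lemma 5.** $\sum_Fp(F)\,w_FK_F=O\big((\mu+b)L+a\big)$.

*Proof.* A value $j$ of scale $r\ne0$ satisfies $j+b\le\frac{|j-\mu|}{|r|}(\mu+r^++b)$. Therefore
$$\frac1{\pi_r}\sum_{j:\,r(j)=r}p(\{j\})(j+b)\le72(\mu+r^++b).$$
There are $O(L)$ scales, because $|\bar d|\le V$ and at most two values of $y$ have $0<|\bar d|<1$. The positive scales are less than $a$ and lie on a dyadic grid, so they sum to at most $2a$.

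The active prefix has size at most $\mu$ and probability at most $72\pi_{-\mu/2}$, so it contributes $O(\mu+b)$. The terms with denominator $\pi_0+\gamma$ also total $O(\mu+b)$. ∎

Summing over groups and using the bound on the caps in Lemma 2, we get
$$\sum_{i,F}p_i^t(F)\,w^t_{iF}K^t_{iF}=O\big(L(V+B^t)(1+G/V)\big).\tag{6}$$

**The regularizer.** The numbers $jp_i(\{j\})/V$ form a probability vector. Jensen's inequality therefore gives
$$\sum_{i,j}j\,p_i(\{j\})\log\frac1{p_i(\{j\})}\le V\log((G+1)V).$$
For a prefix $F=[0,k)$ we have $kp_i(F)\log(1/p_i(F))\le k\Pr[y_i\ge k]$. These terms sum to at most $2\mu_i$ for group $i$. Without the sizes, $\sum_Fp_i(F)\log(1/p_i(F))=O(L)$ for each group. So if $C_1$ is large enough,
$$0\le R^1\le R^2\le\dots\le R^T\le C_1L(V+B^T)/\eta.\tag{7}$$

The following is the usual bound for following the regularized leader.

**Lemma 6.** *Let $u^1,\dots,u^T$ satisfy $\eta|u^t_{iF}|\le w^t_{iF}$. Let $\tilde P^t$ maximize $\sum_{s<t}\langle u^s,P\rangle-R^t(P)$, with marginals $\tilde p_i^t$. Then for every $P$,*
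$$\sum_t\langle u^t,P\rangle\le R^T(P)+\sum_{t,i,F}\tilde p_i^t(F)\Big(u^t_{iF}+\eta\,\frac{(u^t_{iF})^2}{w^t_{iF}}\Big).$$

*Proof.* Let $\Phi^0=0$ and $\Phi^t=\max_P\{\sum_{s\le t}\langle u^s,P\rangle-R^t(P)\}$. Abbreviate $p=p_i(F)$, $\tilde p=\tilde p_i^t(F)$, $w=w_{iF}^t$ and $u=u_{iF}^t$. First-order optimality and (7) give, for every $P$,
$$\sum_{s\le t}\langle u^s,P\rangle-R^t(P)\le\Phi^{t-1}+\sum_{i,F}\Big(up-\frac w\eta\big(p\log\frac p{\tilde p}-p+\tilde p\big)\Big).$$
Over $p\ge0$, each summand has maximum $\frac w\eta\tilde p(e^{\eta u/w}-1)\le\tilde p(u+\eta u^2/w)$. Summing the resulting bounds on $\Phi^t-\Phi^{t-1}$ proves the lemma. ∎

**Regret of the allocations.** Identify an allocation $z$ with the point mass at $z$. By (3) and Lemma 3,
$$\mathrm{Reg}\le\mathbb E\max_z\sum_t\big(\langle\theta^t,z\rangle-\langle\theta^t,P^t\rangle\big).$$
We apply Lemma 6 twice. In both cases Lemma 4 verifies its hypothesis.

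First take $u=\hat\theta$, for which we may take $\tilde P^t=P^t$. The conditional expectation of $u+\eta u^2/w$ is at most $\theta+4\gamma wK$.

Then take $u=\theta-\hat\theta$. The iterates $\tilde P^t$ depend only on earlier rounds. The conditional expectation of $u+\eta u^2/w$ is at most $-\gamma wK+40\eta wK=0$.

Add the two inequalities, maximize over $z$, and take expectations. By (6) and (7),
$$\mathrm{Reg}\le\frac{2C_1L\,\mathbb E[V+B^T]}\eta+4\gamma\,\mathbb E\sum_{t,i,F}p_i^t(F)w^t_{iF}K^t_{iF}=O\Big(L\,\mathbb E[V+B^T]\Big(\frac1\gamma+\gamma\rho^2\Big)\Big).$$
Since $\gamma=1/\rho$, Theorem 1 follows. ∎

### 3.5 The Regret Is Optimal up to a Logarithm

The lower bound uses standard arguments, which we include in Appendix A for completeness.

**Theorem 2.** *Let $T\ge G/V$. For every algorithm there are an i.i.d. instance of the precision model and an allocation $z$ with $\mathrm{Reg}(z)=\Omega(\sqrt{TV(V+G)})$.*

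**Remark 2.** Concavity cannot be dropped from Theorem 1. Suppose a group yields nothing unless it receives all $V$ units. The problem then contains a $G$-armed bandit with rewards of size $V$, whose regret is $\Omega(V\sqrt{GT})$ for $T\ge G$ [2].

## 4 Learning an Optimal Fair Allocation

Section 4.1 treats base rates that are announced at the start of each round. Section 4.2 replaces them by estimates, and Section 4.3 shows what is lost with less information. Omitted proofs are in Appendix B.

### 4.1 Known Base Rates

The algorithm keeps a queue for each ordered pair of groups, recording how far the first has run ahead of the second. The queues determine a weight $\omega_i$ on discoveries in group $i$. If this weight is not positive, the group's units are withheld. The weighted curve passed to Algorithm 1 is therefore always concave.

When a queue overflows, we empty it and double its influence. These influences only grow, so they can serve as allowances.

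> **Algorithm 2: Learning an optimal fair allocation**
>
> Let $H=(2CL+3)\rho$, with $C$ as in Theorem 1. For $i\ne j$, set $Q_{ij}=0$ and $\lambda_{ij}=V/G^2$.
>
> For $t=1,\dots,T$:
> 1. If some $\lambda_{ij}\ge VT$, halt and allocate nothing from now on.
> 2. Set $m_{ij}=\lambda_{ij}Q_{ij}/H$ and $\omega_i=1+\frac1{2\kappa n_i^t}\sum_j(m_{ji}-m_{ij})$.
> 3. Obtain an allocation $v$ from Algorithm 1, with allowances $b_i=\sum_j\lambda_{ji}$.
> 4. Send $v_i$ units to group $i$ if $\omega_i>0$, and none otherwise. Observe $o_i^t$ and report $\omega_io_i^t$ to Algorithm 1.
> 5. Set $\Delta_{ij}=\frac1{2\kappa}\big(o_i^t/n_i^t-o_j^t/n_j^t-\alpha\big)$ and $Q_{ij}\gets(Q_{ij}+\Delta_{ij})^+$.
> 6. For each pair with $Q_{ij}\ge H$, set $Q_{ij}\gets0$ and $\lambda_{ij}\gets2\lambda_{ij}$.

**Theorem 3.** *Let $\alpha\in[0,\kappa]$. In every environment, Algorithm 2 satisfies the following.*

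1. *With probability one, $U\le U_0:=2\kappa(H+1)\lceil\log_2(G^2T)\rceil=O(\kappa\rho L\log(GT))$.*
2. *For every $\alpha$-fair $z$, $\mathrm{Reg}(z)=O(\sqrt{TV(V+G)}\log(GV))$.*

**Remark 3.** If $\alpha T\ge U_0$, the violation can be removed entirely. Running the algorithm with $\alpha'=\alpha-U_0/T$ gives $U=0$ at level $\alpha$. Playing $z$ with probability $\alpha'/\alpha$, and nothing otherwise, is $\alpha'$-fair. So the regret bound grows by at most $VU_0/\alpha$.

*Proof of Theorem 3.* An *epoch* of the pair $(i,j)$ is a maximal run of rounds in which $\lambda_{ij}$ is constant.

**Fairness.** Within an epoch, the sum of the $\Delta_{ij}$ is at most the current value of the queue, which is at most $H+1$. A pair has at most $\lceil\log_2(G^2T)\rceil$ epochs before the algorithm halts. Rounds after halting add no unfairness. This proves the first claim.

**Utility.** Let $\tau$ be the number of rounds played before halting, with $\tau=T$ if the algorithm never halts. Let $\Lambda$ be the sum of the final values of the $\lambda_{ij}$.

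Algorithm 1 faces the concave curves $\omega_i^+g_i^t$, and we give it zero curves after round $\tau$. Since $0\le m_{ji}\le\lambda_{ji}$ and $o_i^t\le\kappa n_i^t$, its observations lie in $[0,v_i+b_i]$. Its curves obey the same bound. Also $B^T\le\Lambda$. Theorem 1 and $\omega_i\le\omega_i^+$ give
$$\mathbb E\sum_{t\le\tau}\sum_i\omega_i^t\big(g_i^t(z_i)-o_i^t\big)\le CL\rho\,(V+\mathbb E\Lambda).$$

For any vector $x$,
$$\sum_i\omega_ix_i=\sum_ix_i-\frac1{2\kappa}\sum_{i\ne j}m_{ij}\Big(\frac{x_i}{n_i^t}-\frac{x_j}{n_j^t}\Big).$$
The multipliers $m_{ij}^t$ and the event $\{t\le\tau\}$ are determined by earlier rounds. Since $z$ is $\alpha$-fair, we obtain
$$\mathbb E\sum_{t\le\tau}\sum_i\big(g_i^t(z_i)-o_i^t\big)+\mathbb E\sum_{t\le\tau}\sum_{i\ne j}m^t_{ij}\Delta^t_{ij}\le CL\rho\,(V+\mathbb E\Lambda).\tag{8}$$

As $|\Delta|\le1$, step 5 increases $Q^2$ by at most $2Q\Delta+1$. An epoch of length $N$ at level $\lambda$ thus contributes at least $\lambda(H/2-N/(2H))$ to $\sum_tm^t\Delta^t$ if it ends in an overflow. Otherwise it contributes at least $-\lambda N/(2H)$. The levels of a pair's completed epochs sum to its final level minus $V/G^2$. Hence
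$$\sum_{t\le\tau}\sum_{i\ne j}m^t_{ij}\Delta^t_{ij}\ \ge\ \Lambda\Big(\frac H2-\frac T{2H}\Big)-\frac{VH}2\ \ge\ \Lambda(CL\rho+1)-\frac{VH}2 .$$

Substituting in (8), the regret through round $\tau$ is at most $CL\rho V+VH/2-\mathbb E\Lambda$. If the algorithm halts, the remaining rounds cost at most $VT\le\Lambda$. Therefore $\mathrm{Reg}(z)\le CL\rho V+VH/2=O(VL\rho)$. ∎

### 4.2 Estimated Base Rates

Suppose the curves and candidate counts are i.i.d. across rounds, and that fairness is measured against the unknown means $n_i=\mathbb Ec_i^t$. Discoveries never exceed $c_i^t$, and $c_i^t\le\kappa n_i$. After each round the allocator sees a survey estimate $\hat c_i^t\in[0,\kappa n_i]$. The estimates are i.i.d. across rounds with mean $n_i$, whatever the allocation.

**Corollary 2.** *In this setting, with $\kappa$ constant and $\alpha\in[0,1]$, an efficient algorithm has $\mathrm{Reg}(z)=\tilde O(\sqrt{TV(V+G)})$ for every $\alpha$-fair $z$. With probability at least $1-1/T$, it has $U=\tilde O(\sqrt{T(1+G/V)})$.*

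Here neither the discovery models nor the candidate distributions are known or parametric.

### 4.3 Fair Learning Requires Information About Base Rates

The first part of the next theorem shows that discoveries alone are not enough. It is in the spirit of Theorem 2 of [9].

The second part concerns fairness measured against each round's realized counts. For that definition, $\sqrt T$ rates are impossible if the counts arrive only after the allocation is made. The timing in Theorem 3 and the pooling in Corollary 2 therefore cannot both be given up.

**Theorem 4.** *Let $n_i^t=c_i^t$, and let $V$ be a multiple of 4. In each case below, for every algorithm there are an i.i.d. instance and an $\alpha$-fair allocation $z$ satisfying the stated bound.*

1. *If the counts are never revealed, $G=2$ and $\alpha=0$, then $\mathrm{Reg}(z)/V+3\,\mathbb EU\ge T$.*
2. *If the counts are revealed only after each allocation, $G=3$, $\alpha=1/20$ and $V\ge T$, then $\mathrm{Reg}(z)/V+3\,\mathbb EU=\Omega(T^{3/5})$.*

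## 5 Conclusion and Future Directions

Under diminishing returns, an allocator does not need to know how its resources produce discoveries. When there are at least as many units as groups, one noisy count per group gives nearly the same worst-case regret as seeing every curve. Given base rates, equality of opportunity can be enforced at the same order of regret.

Several questions remain. Our upper and lower regret bounds differ by a logarithmic factor, and we do not know whether the exponent $3/5$ in Theorem 4 is tight. Our fairness guarantee is cumulative, and individual rounds may be unfair. Finally, regret is measured on the curves that actually occurred. Competing with the long-run population that a different policy would have produced requires further assumptions on the dynamics.

## A Omitted Details from Section 3

*Proof of Theorem 2.* Suppose first that $G<16V$. In each round, a coin gives $V$ candidates to either group 1 or group 2, and all other counts are zero. The coin chooses group 1 with probability $1/2\pm\epsilon$, where $\epsilon=1/(8\sqrt T)$.

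Against the best allocation, the regrets in the two instances are at least $2\epsilon\,\mathbb E_+\sum_t(V-v_1^t)$ and $2\epsilon\,\mathbb E_-\sum_tv_1^t$. By Pinsker's inequality, the two laws of the coin sequence are within total variation distance $1/2$. The two regrets therefore sum to at least $\epsilon VT=\Omega(V\sqrt T)$.

Now suppose $G\ge16V$. Form $V$ blocks of $N=\lfloor G/V\rfloor$ groups, and give any remaining groups no candidates. In each block choose a *good* group uniformly at random. Candidate counts are independent Bernoulli variables, with mean $1/2+\epsilon$ in good groups and $1/2$ in the rest of each block. Here $\epsilon=\sqrt{N/(128T)}\le1/4$.

A group is *visited* when it receives at least one unit. The allocator's expected utility is at most $VT/2$ plus $\epsilon$ times the expected number of visits to good groups.

Fix a block, and fix the good groups of the other blocks. Stop the process just before the round in which this block's total number of visits would exceed $4T$. Let $T_j\le T$ count the visits to its $j$th group until then. Let $\mathbb E_j$ refer to the instance in which $j$ is good, and $\mathbb E_0$ to the instance in which the block has no good group.

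Then $\sum_j\mathbb E_0T_j\le4T$, and the divergence between the stopped transcripts is at most $4\epsilon^2\mathbb E_0T_j$. By Pinsker's and Jensen's inequalities,
$$\frac1N\sum_j\mathbb E_jT_j\le\frac{4T}N+T\epsilon\sqrt{\frac{8T}N}\le\frac T2 .$$
At most $V/4$ blocks ever exceed $4T$ visits. So good groups receive at most $VT/2+VT/4$ visits in expectation. Against the allocation that sends one unit to each good group, the average regret is at least $\epsilon VT/4=\Omega(\sqrt{VGT})$. ∎

## B Omitted Details from Section 4

*Proof of Corollary 2.* Let $\epsilon_N=\sqrt{3\kappa\log(2GT^2)/N}$, and let $N_0$ be the least $N$ with $\epsilon_N\le1/2$. Allocate nothing in the first $N_0$ rounds.

For $N=N_0,2N_0,4N_0,\dots$, let $\hat n_i$ be the average of the first $N$ surveys. Run a fresh copy of Algorithm 2 on rounds $N+1,\dots,\min(2N,T)$, with base rates $\hat n_i$ and parameters $\alpha+4\epsilon_N$ and $3\kappa$. If its inputs ever fall outside their permitted range, allocate nothing for the rest of the block.

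By the multiplicative Chernoff bound, $|\hat n_i/n_i-1|\le\epsilon_N$ for all groups and blocks with probability at least $1-1/T$. Blocks with inaccurate estimates thus contribute at most $V$ to the expected regret.

Condition on the past at the start of a block with accurate estimates. Then $|n_i/\hat n_i-1|\le2\epsilon_N$. Since $\mathbb Eg_i^t(z_i)\le n_i$, the allocation $z$ is $(\alpha+4\epsilon_N)$-fair for the estimated base rates, and Theorem 3 applies. Returning to the true base rates and to $\alpha$ changes the block's unfairness by $O(\kappa N\epsilon_N)=\tilde O(\sqrt N)$. Summing over the blocks proves both bounds. ∎

*Proof of Theorem 4.* For the first part, use the precision model with constant counts $(V,3V)$ or $(3V,V)$. In both instances $o^t=v^t$, so the algorithm behaves identically. Both have a $0$-fair allocation of utility $V$.

Let $X_i=\sum_tv_i^t/V$. In both instances $\mathrm{Reg}(z)/V=T-\mathbb E[X_1+X_2]$. The two values of $U$ sum to
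$$|X_1-X_2/3|+|X_2-X_1/3|\ge\tfrac23(X_1+X_2).$$
So the claim holds in at least one instance.

For the second part, write $x_i=v_i/V$ and $h(x)=x/4-x^2/16$. Divide $[0.22,0.25]$ into $N$ equal intervals. Let $\phi_k\ge0$ be a smooth bump supported inside the $k$th interval, with $|\phi_k''|\le1/8$ and maximum $\delta=c_0/N^2$. Here $c_0$ is a small absolute constant. For $\phi\in\{0,\phi_1,\dots,\phi_N\}$, define an instance as follows.

- With probability $1/2$, group 1 has $V$ candidates and curve $Vh(x_1)$. Otherwise it has $3V$ candidates and curve $V(h(x_1)+x_1/2+\phi(x_1))$.
- Group 2 has $3V/2$ candidates and curve $v_2/16$.
- Group 3 has $3V$ candidates and curve $v_3/8$.

All curves are concave, since $h''=-1/8$. Observations are independent and take values in $\{0,v_i\}$.

Consider an allocation chosen before the counts are seen. Its discovery probabilities $f_i=\mathbb E[o_i/c_i]$ are
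$$f_1=\frac{x_1}4-\frac{x_1^2}{24}+\frac{\phi(x_1)}6,\qquad f_2=\frac{x_2}{24},\qquad f_3=\frac{x_3}{24}.$$
Direct substitution shows that its expected utility, divided by $V$, equals
$$\frac{x_1+x_2+x_3}8+\frac32(f_1-f_2)+\frac{\phi(x_1)}4.\tag{9}$$

In the instance $\phi_k$, define $z$ as follows. Take $x_1$ within $1/V$ of the peak of the bump. Take $x_2$ to be $24(f_1-\alpha)$, rounded up to a multiple of $1/V$, and let $x_3=1-x_1-x_2$. For large $T$ we have $x_2\in[0.07,0.24]$ and $x_3\in[0.5,0.72]$. Hence $f_2\le f_3\le f_1\le f_2+\alpha$, so $z$ is $\alpha$-fair. By (9), its utility divided by $V$ is at least
$$\frac18+\frac{3\alpha}2+\frac\delta4-O(1/V).$$

Under $\phi=0$, some interval $k$ contains the algorithm's choice of $x_1$ in at most $T/N$ rounds in expectation. The instances $0$ and $\phi_k$ differ only in those rounds. There, a Bernoulli parameter in $[0.6,0.8]$ changes by $O(\delta)$. The divergence between the two transcripts is therefore $O(\delta^2T/N)=O(T/N^5)$.

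Take $N=\lceil C'T^{1/5}\rceil$ for a large constant $C'$. By Pinsker's inequality, under $\phi_k$ the algorithm uses interval $k$ in at most $T/2$ rounds in expectation. Summing (9), its total expected utility divided by $V$ is at most
$$\frac T8+\frac32(\alpha T+\mathbb EU)+\frac{\delta T}8 .$$
Since $V\ge T$, we conclude that $\mathrm{Reg}(z)/V+\frac32\mathbb EU\ge\delta T/8-O(1)=\Omega(T^{3/5})$. ∎
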